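# When Can Sequential Elimination Be Bonferroni-Free? Nearly Instance-Optimal Procedures for Selecting the Best Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential elimination procedure samples all surviving systems equally and never returns to a discarded one. We determine what such procedures must pay for multiplicity, for independent normal systems with a common known variance. The result covers every number $K$ of systems, every error level $\alpha\le 0.1$, and every configuration with a unique best system, with or without a correctly specified indifference zone. A moment problem assigns a time to each inferior system. Under random labeling, no valid elimination procedure can beat these times by more than an absolute constant, even if it knows the list of means. One procedure that knows nothing about the means attains their sum with probability $1-\alpha$, up to an absolute constant and an iterated-logarithm factor. Without an indifference zone, it attains each time separately. Consequently, the Bonferroni term $\log K$ is unavoidable in the slippage configuration without an indifference zone, and it disappears when $\sqrt K$ systems stand above a tied field. It can return when a vanishing fraction of the inferior systems is made worse.

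**Keywords:** ranking and selection • sequential elimination • indifference-zone-flexible • instance optimality • moment problem

## 1. Introduction

In ranking and selection (R&S), an experimenter uses noisy observations to find the system with the largest mean among $K$ alternatives. A fixed-precision procedure must deliver a probability of correct selection (*PCS*) of at least $1-\alpha$. Many such procedures work by sequential elimination: every surviving system is observed once per round, and systems that look inferior are removed for good. Under a common variance, this class includes the procedures of Paulson (1964), Kim and Nelson (2001), Frazier (2014), Fan et al. (2016), and Dieker and Kim (2021). It also includes successive and median elimination (Even-Dar et al. 2006).

The usual validity argument divides $\alpha$ among $K-1$ comparisons. A system with gap $\Delta$ to the best then costs order $\log(K/\alpha)/\Delta^2$ observations. Wang et al. (2023) sought elimination procedures that are free of this Bonferroni correction and that can use an indifference-zone parameter $\delta$ without requiring one. They test the composite hypothesis "system $j$ is best" directly at level $\alpha$, an approach also discussed by de Heide (2026). Their efficiency analysis lets $\alpha\to0$ with $K$ fixed, and in that limit $\log(K/\alpha)$ and $\log(1/\alpha)$ are equivalent. It therefore leaves open when an elimination procedure can really avoid paying for $K$, and how much $\delta$ helps.

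We answer both questions for independent normal systems with a common known variance and $\alpha\le0.1$. The answer has three parts.

1. **A complexity for every configuration.** We define the *visible maximum* $v(t)$, the lowest value of the largest mean that remains plausible after about $t$ rounds. System $j$ can be eliminated once $v(t)$ exceeds its mean by an *unadjusted* confidence radius. Up to constants, the indifference zone only truncates the resulting cost at $\log(1/\alpha)/\delta^2$ per system.

2. **Nearly matching bounds.** No valid elimination procedure can beat this complexity by more than an absolute constant (Theorem 1). One procedure attains it with probability $1-\alpha$, up to an absolute constant and an iterated-logarithm factor (Theorem 2). The upper bound extends to unknown sub-Gaussian distributions with a known scale bound, at an additive cost (Theorem 3).

3. **The gaps do not determine the cost.** Two configurations whose gaps agree within a factor of two can have complexities that differ by a factor of order $\log K$. The harder one has the larger gaps (Theorem 4).

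Procedures that may return to a system form a larger class, in which the $\log K$ term can be removed (Karnin et al. 2013). The instance-wise complexity of that class was recently determined by Aronow et al. (2026) and Yao et al. (2026), and it depends only on the dyadic sizes of the gaps. Theorem 4 rules out any formula of that kind for elimination. For nonadaptive sampling, Jamieson et al. (2013) showed that a factor $\log K$ can be necessary. Kim and Ramdas (2025) constructed fixed-sample confidence sets for the best index that are minimax given the number of confusable competitors. They allow dependent systems. For independent normal systems, Corollary 1 gives optimality at each individual configuration.

Our tools have their roots in the theory of normal mixtures. Hermite moment estimates and moment-matching lower bounds follow Cai and Low (2011) and Wu and Yang (2020). Brennan et al. (2020) used a minimum-distance method to certify that some means exceed a level. The threshold $\sqrt K$ is familiar from sparse detection (Baraud 2002, Donoho and Jin 2004), and Lemma 3 is due to Han and Niles-Weed (2024). The main obstacle here is that the whole effect is at most $\log K$, so no logarithmic loss is affordable. We avoid such losses by testing all moments in a single Hilbert norm. We also show that the optimal test function is monotone, so its evidence survives earlier eliminations.

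Section 2 states the problem, the procedure, and the main results. Section 3 proves them. Section 4 treats unknown distributions, Section 5 evaluates the complexity in specific configurations, and Section 6 concludes.

## 2. Problem Statement and Methodology Overview

### 2.1. Problem Setup

Let $[K]=\{1,\dots,K\}$ with $K\ge2$. Fix $\alpha\in(0,0.1]$ and $\delta\ge0$, where $\delta=0$ means that no indifference zone is specified. Put $z=\Phi^{-1}(1-\alpha)$. Then $z\ge1.28$ and $\frac12\log(1/\alpha)\le z^2\le2\log(1/\alpha)$. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants.

**Assumption 1.** *The observations of system $i$ are $\mathcal N(\mu_i,1)$, and all observations are independent.*

**Assumption 2.** *There is a unique best system $i^\star$, with mean $\mu^\star$, and $\Delta_j:=\mu^\star-\mu_j\ge\delta$ for all $j\ne i^\star$.*

An *elimination procedure* starts with all $K$ systems. In each round it takes one observation from every survivor and may then remove some survivors permanently. It may randomize, and it stops when at most one system remains. It is *valid* if it eliminates $i^\star$ with probability at most $\alpha$ whenever Assumptions 1 and 2 hold. Let $N_j$ be the number of observations of system $j$, and let $N=\sum_jN_j$.

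### 2.2. The Visible Maximum

For a compactly supported signed measure $\sigma$ and $\beta>0$, write
$$m_p(\sigma)=\int x^p\,d\sigma,\qquad \|\sigma\|_\beta^2=\sum_{p\ge0}\frac{\beta^p}{p!}\,m_p(\sigma)^2 .$$
The norm $\|\cdot\|_1$ has inner product $\iint e^{xu}\,d\sigma(x)\,d\sigma'(u)$. Let $\mathsf e_x$ denote the unit mass at $x$, and let $\sigma^{+c}$ denote $\sigma$ translated by $c$.

**Lemma 1.** $\|\sigma^{+c}\|_\beta\le e^{\beta c^2}\|\sigma\|_{2\beta}$.

**Proof.** The binomial theorem and the Cauchy–Schwarz inequality give $m_p(\sigma^{+c})^2\le2^p\sum_q\binom pq c^{2(p-q)}m_q(\sigma)^2$. Multiply by $\beta^p/p!$ and sum over $p$. □

**Definition 1.** A level $y$ is *plausible at time* $t>0$ if there exist a center $m\in\mathbb R$, a nonempty set $J\supseteq\{i:\mu_i>y\}$, and a finitely supported probability measure $\nu$ on $(-\infty,\sqrt t(y-m)]$ such that
$$\int e^{x^2}dG\le2\quad\text{and}\quad |J|\,\|G-\nu\|_1^2\le1,\qquad\text{where } G=\frac1{|J|}\sum_{i\in J}\mathsf e_{\sqrt t(\mu_i-m)}. \tag{1}$$
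The *visible maximum* $v(t)$ is the infimum of the levels that are plausible at time $t$.

The first condition says that the systems in $J$ are hard to tell apart. The second says that, as a group, they resemble systems whose means are all at most $y$. The function $v$ depends on neither $\alpha$ nor $\delta$. For $j\ne i^\star$, define
$$T_j=\sup\{t>0:\ v(t)-\mu_j<z/\sqrt t\},\qquad \tau_j=\max\{1,\ \min(T_j,\ z^2/\delta^2)\},$$
and let $\mathcal C=\sum_{j\ne i^\star}\tau_j$. The next result places $T_j$ between the unadjusted and the Bonferroni sample sizes.

**Proposition 1.** *The function $v$ is nondecreasing, and*
$$z^2/\Delta_j^2\le T_j\le\big(z+2+\sqrt{\log 2K}\big)^2/\Delta_j^2 .$$

**Proof.** Both conditions in (1) persist when $t$ decreases and $\nu$ is rescaled, so $v$ is nondecreasing. The choice $J=\{i^\star\}$ shows that $v(t)\le\mu^\star$, which gives the lower bound.

Under (1), the mean of $G$ is at least $-\sqrt{\log 2}$, and the mean of $\nu$ differs from it by at most $1$. Hence
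$$y\ge m-2/\sqrt t. \tag{2}$$
If $y<\mu^\star$, then $i^\star\in J$ and $t(\mu^\star-m)^2\le\log 2K$. Thus $v(t)\ge\mu^\star-(2+\sqrt{\log2K})/\sqrt t$, which gives the upper bound. □

### 2.3. The Procedure and Its Essential Properties

The procedure maintains a lower confidence bound for $\mu^\star$ and compares it with an unadjusted upper bound for each system. Put
$$t_r=2^r,\qquad b_r=10+2\log(r/\alpha),\qquad \varepsilon_r=\sqrt{b_r/t_r}.$$
Let $r_\delta$ be the least $r\ge1$ with $2^r\ge z^2/\delta^2$, and let $r_\delta=\infty$ if $\delta=0$.

**Algorithm 1.** Start with $S=[K]$ and $\underline y=-\infty$. Stop and return $S$ as soon as $|S|\le1$.

1. For each *epoch* $r=1,\dots,r_\delta-1$:
   - Take four blocks of $100t_r$ observations from every system in $S$.
   - From the first three blocks, compute the bound $\hat y$ of Section 3.1 with $(t,b)=(t_r,b_r)$. Set $\underline y\leftarrow\max(\underline y,\hat y)$.
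   - Eliminate every system whose fourth-block mean is at most $\underline y-\varepsilon_r$.
2. For $k=1,2,\dots$, take $\lceil4\delta^{-2}\log(2^{k+2}/\alpha)\rceil$ new observations from every system in $S$. Eliminate the $\lfloor|S|/2\rfloor$ systems with the smallest new sample means.

Step 2 is a form of median elimination (Even-Dar et al. 2006) and is reached only if $\delta>0$.

**Theorem 1 (Lower bound).** *Let Assumptions 1 and 2 hold, and label the systems uniformly at random. Every valid elimination procedure, including one designed for the given list of means, satisfies*
$$\mathrm P(N_j\ge\tau_j/100)\ge2/5\qquad\text{for every } j\ne i^\star .$$
*Consequently, $\mathbb E N\ge\mathcal C/250$ and $\mathrm P(N\ge\mathcal C/500)\ge1/4$.*

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold, and put*
$$g(\tau)=\tau\Big(1+\frac{\log\log(e+\tau)}{\log(1/\alpha)}\Big).$$
*With probability at least $1-\alpha$, Algorithm 1 selects $i^\star$ and uses $N\le C\sum_{j\ne i^\star}g(\tau_j)$ observations. If $\delta=0$, then also $\mathrm P(N_j\le Cg(\tau_j))\ge1-\alpha$ for every $j\ne i^\star$.*

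The two bounds agree up to an absolute constant whenever $\log(1/\alpha)\ge\log\log(e+\max_j\tau_j)$. An iterated logarithm is the familiar cost of not knowing the gap, already for two systems (Farrell 1964). It is absent in single-stage subset selection.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\delta=0$. Run one epoch with $b=b_1$ and any integer $t\ge1$. It retains $i^\star$ with probability at least $1-\alpha$, and it discards system $j$ with probability at least $1-\alpha$ if $t\ge CT_j$. Any subset rule with the same retention guarantee and fewer than $T_j/100$ observations per system retains $j$ with probability above $1/2$ under random labeling.*

## 3. Setting of Normality with Known Variance

We repeatedly use the following form of Markov's inequality.

**(M)** If finitely many items have nonnegative weights and each is lost with probability at most $q$, then more than half of the total weight is lost with probability at most $2q$.

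### 3.1. A Concrete Lower Confidence Bound

Fix a nonempty set $S$, an integer $t\ge1$, and $b\ge10$, and put $a=\sqrt b$. To test a level $y$, write $x_i=\sqrt t(\mu_i-y)$ for every $i\in[K]$. On this scale, the three block means of system $i\in S$ are $X_i^{(1)},X_i^{(2)},X_i^{(3)}$. Each equals $x_i$ plus an independent $\mathcal N(0,1/100)$ error $\xi$, and
$$\mathrm P(\pm\xi\ge u)\le e^{-50u^2}\ \ (u\ge0),\qquad \mathbb Ee^{\lambda\xi^2}\le(1-\lambda/50)^{-1/2}\ \ (0\le\lambda<50). \tag{3}$$

The first block gives a soft count of the systems near $y$. The second gives an outlier statistic and a screened set:
$$n=\sum_{i\in S}e^{-(X_i^{(1)})^2},\qquad D=\sum_{i\in S}\mathbf 1\{X_i^{(2)}\ge a\}\,e^{20(X_i^{(2)})^2},\qquad F=\{i\in S:X_i^{(2)}\ge3a\}.$$

The third block estimates the moments of $\pi=\sum_{i\in F}\mathsf e_{x_i}$. Let $H_p(x)=10^{-p}\mathrm{He}_p(10x)$, where $\mathrm{He}_p$ is the monic Hermite polynomial for the standard normal law. Put $\hat m_p=\sum_{i\in F}H_p(X_i^{(3)})$. Call a nonnegative measure $\nu$ *admissible* if it is supported on $[-K,0]$ and $\int e^{4x^2}d\nu\le n$. Define
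$$\Lambda^2=\inf_{\nu\text{ admissible}}\ \sum_{p\ge0}\frac{2^p}{p!}\big(\hat m_p-m_p(\nu)\big)^2 .$$

The level $y$ is **certified** if $D\ge n/2$ or $\Lambda^2>ne^{-2b}$. The bound $\hat y$ is the largest certified level in the grid $(a/\sqrt t)\mathbb Z$, or $-\infty$ if there is none. Sufficiently high levels have $D=\Lambda=0$, so this is well defined.

We record three estimates. Write $Z_\gamma=\sum_{i\in S}e^{-\gamma x_i^2}$ and $d=\min_{i\in S}|x_i|$.

*The soft count.* We claim that
$$\mathrm P(Z_2>e^bn)\le4e^{-3b-3d^2},\qquad \mathrm P(n>e^bZ_{1/2})\le1.02e^{-b}. \tag{4}$$
By (3), $|\xi|\le(a+|x_i|)/4$ except with probability $2e^{-3b-3d^2}$, and then $(x_i+\xi)^2\le2x_i^2+b/2$. Applying (M) with weights $e^{-2x_i^2}$ gives the first bound. The second follows from $(x_i+\xi)^2\ge x_i^2/2-\xi^2$, (3), and Markov's inequality.

*The screen.* If $x_i<2a$, then $u=3a-x_i$ satisfies $u>a$ and $|x_i|\le2u$. Hence
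$$e^{4x_i^2}\,\mathrm P(i\in F)\le e^{4x_i^2-50u^2}\le e^{-3x_i^2-22b}.$$
Conditionally on a first block with $Z_2\le e^bn$, we obtain
$$\mathbb E\sum_{i\in F:\,x_i<2a}e^{4x_i^2}\le ne^{-21b-d^2}. \tag{5}$$

*The moment estimates.* The identity $H_p(x+\xi)=\sum_q\binom pq x^{p-q}H_q(\xi)$ and orthogonality give $\mathbb EH_p(x+\xi)=x^p$ and
$$\sum_p\frac{2^p}{p!}\,\mathbb EH_p(x+\xi)^2=\sum_{p\ge q\ge 0}2^p\binom pq\frac{x^{2(p-q)}}{(p-q)!\,100^{q}}\le e^{4x^2}\sum_q\Big(\frac4{100}\Big)^q\le2e^{4x^2}.$$
Put $\Xi^2=\sum_p(2^p/p!)(\hat m_p-m_p(\pi))^2$. By independence across systems,
$$\mathbb E[\Xi^2\mid\text{first two blocks}]\le2\sum_{i\in F}e^{4x_i^2}. \tag{6}$$

### 3.2. Statistical Validity

**Proposition 2.** *For every nonempty $S$, $\mathrm P(\hat y\ge\mu^\star)\le e^{-b}$.*

**Proof.** Fix $y\ge\mu^\star$, so that all $x_i\le0$. Condition on a first block with $Z_2\le e^bn$.

If $X_i^{(2)}=x_i+\xi\ge a$, then $\xi\ge a+|x_i|$ and $X_i^{(2)}\le\xi$. The $i$th term of $D$ is therefore at most $e^{23\xi^2-3b-3x_i^2}$. By (3), $\mathbb ED\le2ne^{-2b-d^2}$, so $\mathrm P(D\ge n/2)\le4e^{-2b-d^2}$.

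By (5), $\sum_{i\in F}e^{4x_i^2}\le n$ except with probability $e^{-21b-d^2}$. Because $n\le K$, the measure $\pi$ is then admissible, and $\Lambda\le\Xi$. By (5) and (6), $\mathrm P(\Xi^2>ne^{-2b})\le2e^{-19b-d^2}$.

Together with (4), these bounds show that $y$ is certified with probability at most $5e^{-2b-d^2}$. The successive grid levels at or above $\mu^\star$ have $d\ge0,a,2a,\dots$. Finally, $\sum_{k\ge0}5e^{-2b-k^2b}\le e^{-b}$. □

### 3.3. Efficiency

The following lemma supplies a monotone test function. Its proof is a zero count in the style of Karlin and Studden (1966). We use Descartes' rule for exponential sums (Pólya and Szegő 1976, Part V): if $u_1<\dots<u_l$ and the $c_i$ are nonzero, then the number of real zeros of $\sum_ic_ie^{u_ix}$, counted with multiplicity, is at most the number of sign changes in $(c_1,\dots,c_l)$.

**Lemma 2.** *Let $\rho$ be a finitely supported nonnegative measure on $(-K,\infty)$ with $\rho((0,\infty))>0$. There is a finitely supported nonnegative measure $\rho'$ on $[-K,0]$ such that, with $\sigma=\rho-\rho'$ and $f(x)=\int e^{xu}\,d\sigma(u)$:*

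*(a) $f\le0$ on $[-K,0]$, and $\int f\,d\rho=\|\sigma\|_1^2$;*

*(b) $f$ is nonnegative and increasing on $[0,\infty)$.*

**Proof.** Let $\rho'$ minimize $\|\rho-\rho'\|_1$ over nonnegative measures on $[-K,0]$. A minimizer exists by weak compactness, because the norm dominates the total mass. The first-order conditions are $f\le0$ on $[-K,0]$ and $\int f\,d\rho'=0$. They imply (a). Since $\sigma\ne0$, the analytic function $f$ is not identically zero. It vanishes on the support of $\rho'$, so that support is finite.

Let $\sigma$ have $k$ negative atoms and $V$ sign changes. Its last atom is positive. Hence $V\le2k-1$ if its first atom is negative, and $V\le2k$ otherwise. Count the zeros of $f$ in $(-\infty,0]$ as follows.

- A negative atom in $(-K,0)$ is a zero of multiplicity at least two.
- A negative atom at $-K$ is the first atom, so $f<0$ near $-\infty$. Also $f(-K)=0$, and $f\le0$ just to the right of $-K$. Thus $f$ has at least two zeros in $(-\infty,-K]$.
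- If the first atom is positive, there is no atom at $-K$, and $f>0$ near $-\infty$. Thus $f$ has an additional zero in $(-\infty,-K]$.

If $0$ were not a negative atom, this count would exceed $V$, contradicting Descartes' rule. So $0$ is a negative atom, $f(0)=0$, and $f$ has at least $V$ zeros in $(-\infty,0]$. By Rolle's theorem, $f'$ has at least $V-1$ zeros there.

Differentiation reverses the signs of the coefficients to the left of $0$, deletes the negative coefficient at $0$, and keeps the others positive. The coefficients of $f'$ therefore have exactly $V-1$ sign changes, so $f'$ has no zero in $(0,\infty)$. It is positive near $+\infty$, which proves (b). □

Call $S$ *representative above* $y$ if, for every $u\ge y$, it contains at least half of the systems in $[K]$ whose means exceed $u$. In that case, summing over level sets gives
$$\sum_{i\in S}\psi(x_i)\ge\tfrac12\sum_{i\in[K]}\psi(x_i) \tag{7}$$
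for every nondecreasing function $\psi$ that vanishes on $(-\infty,0]$.

**Proposition 3.** *Suppose that $S$ is representative above $y$ and that $v(t/16)>y+4\sqrt{b/t}$. Then $y$ is certified with probability at least $1-2e^{-b}$.*

**Proof.** Let $U=\{i\in[K]:x_i>4a\}$. This set is nonempty because $v\le\mu^\star$. By (4), we may condition on a first block for which
$$e^{-b}Z_2\le n\le e^bZ_{1/2}.$$

*Step 1: A heavy upper tail is detected by $D$.* Suppose that $\sum_{i\in S:\,x_i\ge2a}e^{5x_i^2}\ge n$. Each system in this sum has $X_i^{(2)}\ge x_i/2$ except with probability $e^{-50b}$, and it then contributes at least $e^{5x_i^2}$ to $D$. By (M), $D\ge n/2$ except with probability $2e^{-50b}$.

We may therefore assume that the sum is less than $n$. Using (7), we obtain
$$\sum_{i\in S:\,x_i\ge2a}e^{4x_i^2}\le ne^{-4b},\qquad \sum_{i\in U}e^{4x_i^2}\le2ne^{-4b}.$$

*Step 2: Three likely events.* Put $B=\{i\in F:x_i\le0\}$. By (5), except with probability $e^{-17b}$,
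$$\sum_{i\in F}e^{4x_i^2}\le2ne^{-4b},\qquad\sum_{i\in B\cup U}e^{4x_i^2}\le3ne^{-4b}. \tag{8}$$
In particular, $x_i>-K$ for $i\in B$. By (6), except with further probability $4e^{-2b}$,
$$\Xi^2\le ne^{-2b}. \tag{9}$$

Apply Lemma 2 to $\rho=\sum_{i\in B\cup U}\mathsf e_{x_i}$, and put $\Gamma=\|\sigma\|_1$. The function $f$ depends on the data only through $B$, which is independent of $F\cap U$. Each system in $S\cap U$ misses $F$ with probability at most $e^{-50b}$. Lemma 2(b), (7), and (M) show that, except with probability $2e^{-50b}$,
$$\sum_{i\in F\cap U}f(x_i)\ge\tfrac14\sum_{i\in U}f(x_i). \tag{10}$$

All exceptional probabilities, including those in (4), add up to at most $2e^{-b}$. Suppose that (8)–(10) hold and that $y$ is not certified. We derive a contradiction.

*Step 3: The distance $\Gamma$ is small.* Let $\nu$ be admissible. On $[-K,0]$ we have $f(x)\le e^xf(x)\le0$, and on $[0,\infty)$ we have $f\ge0$. Since $e^{4a}\ge4$, (10) gives
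$$\int e^xf\,d(\pi-\nu)\ \ge\ \sum_{i\in B}f(x_i)+e^{4a}\sum_{i\in F\cap U}f(x_i)\ \ge\ \int f\,d\rho=\Gamma^2 .$$
The left side equals $\sum_pm_p(\sigma^{+1})\,m_p(\pi-\nu)/p!$. By the Cauchy–Schwarz inequality and Lemma 1, it is at most
$$\|\sigma^{+1}\|_{1/2}\,\|\pi-\nu\|_2\le\sqrt e\,\Gamma\,\|\pi-\nu\|_2 .$$
Taking the infimum over $\nu$ yields $\Gamma\le\sqrt e(\Lambda+\Xi)$. Therefore
$$\Gamma^2\le14ne^{-2b}. \tag{11}$$

*Step 4: A large group of nearly tied systems.* For $c\in\mathbb Z$, let $w_c=\#\{i\in S:|x_i-c|\le1/2\}$. Such systems have $x_i^2\ge c^2/2-1/4$, so
$$ne^{-b}\le Z_{1/2}\le e^{1/8}\sum_cw_ce^{-c^2/4}.$$
Since $e^{1/8}\sum_ce^{-c^2/8}<6$, some $c$ has $w_c\ge ne^{-b+c^2/8}/6$. Remove $B\cup U$ from this group and call the remainder $W$. By (8),
$$w:=|W|\ge ne^{-b+c^2/8}/7. \tag{12}$$

*Step 5: The level $y+4a/\sqrt t$ is plausible at time $t/16$.* Take $J=W\cup B\cup U$ and the center $m=y+c/\sqrt t$. The variable in Definition 1 is then $(x-c)/4$. By (8) and (12),
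$$\frac1{|J|}\sum_{i\in J}e^{(x_i-c)^2/16}\le e^{1/64}+\frac{3ne^{-4b+c^2/8}}w\le2 .$$

Let $\omega=\sum_{i\in W}\mathsf e_{x_i}$ and $\theta=m_0(\sigma)$. Then $|\theta|\le\Gamma\le w$ by (11) and (12). Hence
$$\nu_0=\big((1+\theta/w)\,\omega+\rho'\big)/|J|$$
is a finitely supported probability measure on $(-\infty,4a]$. With $G_0=(\omega+\rho)/|J|$, we have $|J|(G_0-\nu_0)=\sigma-\theta\omega/w$. Lemma 1 gives
$$|J|\,\|(G_0-\nu_0)^{-c}\|_{1/16}\le e^{c^2/16}\Gamma+e^{1/128}\Gamma\le3e^{c^2/16}\Gamma .$$
Using (11) and (12) again,
$$|J|\,\|(G_0-\nu_0)^{-c}\|^2_{1/16}\le9e^{c^2/8}\Gamma^2/w\le882e^{-b}\le1 .$$
Both conditions in (1) hold, which contradicts the assumption on $v(t/16)$. □

**Proof of Theorem 2.** Generate the standardized errors of all blocks, epochs, and systems in advance. Call a system *unlucky* if, for some $r$, its fourth-block error is at most $-\sqrt{b_r}$. These events are independent across systems and have a common probability $p_0\le\sum_re^{-50b_r}$.

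Order the systems by decreasing mean. Let $\mathcal G$ be the event that

- $\hat y<\mu^\star$ in every epoch, and
- for every $l\le K$, fewer than half of the first $l$ systems are unlucky.

Averages of i.i.d. indicators form a reverse martingale. By Doob's inequality, the second requirement fails with probability at most $2p_0$. Proposition 2 then gives
$$\mathrm P(\mathcal G^c)\le\sum_re^{-b_r}+2p_0\le\alpha/10 .$$

*Correctness.* A system that is not unlucky can be eliminated in an epoch only if its mean is below $\underline y$. On $\mathcal G$, therefore, $i^\star$ survives all epochs, and $S$ is representative above $\underline y$ at the start of every epoch.

At stage $k$ of Step 2 of the algorithm, a given inferior system outscores $i^\star$ with probability at most $\alpha2^{-k-2}$. At least $|S|/2$ systems must do so for $i^\star$ to be removed. By Markov's inequality, Step 2 removes $i^\star$ with total probability at most $\alpha/2$.

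*Elimination times.* Let $r_j$ be the least $r\ge1$ with $2^r\ge100T_jb_r/z^2$. This inequality persists for $r\ge r_j$. Since $b_r\ge z^2$, such an $r$ has $t_r/16\ge2T_j$, and so
$$v(t_r/16)-\mu_j\ge z/\sqrt{2T_j}>7\varepsilon_r .$$

Let $y$ be the grid level in $[\mu_j+2\varepsilon_r,\mu_j+3\varepsilon_r)$. Condition on any history before epoch $r$ in which $S$ is representative above $\underline y$. Either $\underline y\ge y$ already, or Proposition 3 applies to $y$. Thus $\underline y\ge y$ after the update, except with probability $2e^{-b_r}$. System $j$ is then eliminated unless its fourth-block mean exceeds $\mu_j+\varepsilon_r$. It follows that $j$ survives the epoch with probability at most $q=3e^{-b_1}$.

Let $R_j$ be the last epoch in which $j$ takes part, counting Step 2 as epoch $r_\delta$. We have shown that
$$\mathrm P(\mathcal G,\ R_j\ge r_j+l)\le q^l,\qquad l\ge1. \tag{13}$$

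Next, $b_r/z^2\le C(1+\log r/\log(1/\alpha))$. Minimality of $r_j$ gives first $r_j\le C\log(e+T_j)$ and then $2^{r_j}\le Cg(\max(1,T_j))$. Also $2^{r_\delta}\le2+2z^2/\delta^2$. Hence $\bar r_j=\min(r_j,r_\delta)$ satisfies $2^{\bar r_j}\le Cg(\tau_j)$. When $\delta=0$, we have $N_j\le800\cdot2^{R_j}$, and (13) proves the claim about $N_j$.

*Total cost.* Each stage of Step 2 at least halves $|S|-1$. That step therefore costs at most $C2^{r_\delta}$ per inferior system entering it. On $\mathcal G$, it follows that $N\le C\sum_{j\ne i^\star}2^{R_j}$. By (13),
$$\mathbb E\big[2^{R_j}\mathbf 1\{\mathcal G,\ R_j>\bar r_j\}\big]\le4q\,2^{\bar r_j}.$$
By Markov's inequality, $\sum_j2^{R_j}\le2\sum_j2^{\bar r_j}$ on $\mathcal G$, except with probability $4q\le\alpha/10$. The three failure probabilities sum to less than $\alpha$. □

### 3.4. The Lower Bound

The next lemma compares a randomly permuted sample with an i.i.d. sample. Both the result and the argument come from Han and Niles-Weed (2024).

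**Lemma 3.** *Let $P_1,\dots,P_l$ be positive densities with average $\bar P$, and suppose that $\kappa=l^{-1}\sum_i\chi^2(P_i\|\bar P)<1$. Let $Q$ be the law of independent draws from $P_1,\dots,P_l$ listed in uniformly random order. Then $\chi^2(Q\|\bar P^{\otimes l})\le\kappa/(1-\kappa)$.*

**Proof.** The matrix $A_{ik}=l^{-1}\int P_iP_k/\bar P$ is positive semidefinite and doubly stochastic. Its eigenvalues are $\lambda_1=1,\lambda_2,\dots,\lambda_l$, with $\sum_{i\ge2}\lambda_i=\kappa$. Expanding the square gives $1+\chi^2=(l^l/l!)\operatorname{perm}A$.

Wick's formula states that $\operatorname{perm}A=\mathbb E\prod_i|\eta_i|^2$, where $\eta$ is a circular complex normal vector with covariance $A$. Moreover, $\sum_i|\eta_i|^2$ has the law of $\sum_i\lambda_iE_i$ for independent unit exponentials $E_i$. The arithmetic–geometric mean inequality gives
$$1+\chi^2\le\frac{\mathbb E(\sum_i\lambda_iE_i)^l}{l!}=\sum_{k_1+\dots+k_l=l}\ \prod_i\lambda_i^{k_i}\le\prod_{i\ge2}\frac1{1-\lambda_i}\le\frac1{1-\kappa}.\quad\square$$

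**Proof of Theorem 1.** Fix $j\ne i^\star$ and $t<\min(T_j,z^2/\delta^2)$. Some level $y<\mu_j+z/\sqrt t$ is plausible at time $t$. Take $m,J,G,\nu$ from Definition 1, and write $x_i=\sqrt t(\mu_i-m)$. Let $J'=J\setminus\{j\}$ and $l=|J'|$. Condition on the labels of all systems outside $J'$.

Let $\mathcal E$ be the event that $j$ is eliminated within $\lfloor t/100\rfloor$ rounds. Embed the partial sums of each system in a Brownian motion, and observe all $K$ motions up to time $t/100$. By sufficiency, $\mathcal E$ is a randomized test based on independent $\mathcal N(x_i/10,1)$ variables.

*Step 1: Replace the means in $J'$.* We show that replacing $(x_i)_{i\in J'}$ by i.i.d. draws from $\nu$ changes the law of the data by at most $0.3$ in total variation. We may assume that $l\ge1$, so $|J|\le2l$. Let $G'$ be the empirical law of $(x_i)_{i\in J'}$, and let $c$ be its mean. From (1) and Jensen's inequality,
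$$\int e^{x^2}dG'\le3,\qquad c^2\le\int x^2dG'\le\log3 .$$

If $j\in J$, then $G'-G=(G-\mathsf e_{x_j})/l$, and
$$\|\mathsf e_{x_j}-G\|_1^2\le\sum_{i\in J}\|\mathsf e_{x_i}-G\|_1^2\le\sum_{i\in J}\|\mathsf e_{x_i}-\mathsf e_0\|_1^2=\sum_{i\in J}(e^{x_i^2}-1)\le|J| .$$
So whether or not $j\in J$, we have $\sqrt l\,\|G'-\nu\|_1\le1+\sqrt2$.

Translate the data by $-c/10$. Let $P_i$ be the $\mathcal N((x_i-c)/10,1)$ density, let $\bar P$ be its average over $J'$, and let $P_\nu$ be the corresponding mixture under $\nu$. Jensen's inequality gives $\bar P\ge3^{-1/200}\varphi$, where $\varphi$ is the standard normal density. Hence
$$1+\kappa\le3^{1/200}\int e^{(x-c)^2/100}\,dG'\le3^{1/200+1/25}<1.051 .$$
Total variation is at most $\frac12\sqrt{\chi^2}$. By Lemma 3, the permuted sample is within $0.12$ of $\bar P^{\otimes l}$.

Next, use the identity $\int\varphi(s-x)\varphi(s-u)/\varphi(s)\,ds=e^{xu}$, Lemma 1, and $m_0(G'-\nu)=0$. They give
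$$l\,\chi^2(P_\nu\|\bar P)\le3^{1/200}\,l\,\|(G'-\nu)^{-c}\|^2_{1/100}\le3^{1/200+1/50}\,\frac{(1+\sqrt2)^2}{50}<0.12 .$$
Thus $P_\nu^{\otimes l}$ is within $\frac12\sqrt{e^{0.12}-1}<0.18$ of $\bar P^{\otimes l}$. This completes Step 1.

*Step 2: Make system $j$ the best.* After the replacement, every system other than $j$ has mean at most $y$. Raise the mean of $j$ to $\mu_j+2z/\sqrt t$, which exceeds $y+\delta$. By validity, $\mathcal E$ now has probability at most $\alpha=\Phi(-z)$.

This change shifts one unit-variance normal coordinate by $z/5$. The Neyman–Pearson lemma and Step 1 show that, under the original means,
$$\mathrm P(\mathcal E)\le\Phi(-4z/5)+0.3<0.46. \tag{14}$$

*Step 3: Count observations.* The best system is eliminated with probability at most $0.1$. With probability at least $2/5$, both $j$ and $i^\star$ therefore survive $\lfloor t/100\rfloor$ rounds, and then $N_j>t/100$. Let $t$ increase to $\min(T_j,z^2/\delta^2)$ and recall that $N_j\ge1$. This proves the first claim.

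The variable $\mathcal C^{-1}\sum_{j\ne i^\star}\tau_j\mathbf 1\{N_j\ge\tau_j/100\}$ lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$. Both claims about $N$ follow. □

**Proof of Corollary 1.** The set $[K]$ is representative above every level. Proposition 2 and (3) give the retention guarantee. The one-epoch estimate preceding (13) applies whenever $t\ge100T_jb_1/z^2$, and $b_1\le Cz^2$. The converse is (14), whose proof gave the procedure the data of all $K$ systems. □

## 4. Setting of Unknown Output Distributions

**Assumption 3.** *All observations are independent. Those of system $i$ have a common unknown distribution with mean $\mu_i$ and satisfy $\mathbb Ee^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$.*

After rescaling, this covers outputs with a known bounded range, and normal outputs with unknown, unequal variances below a known bound. Modify Algorithm 1 in two ways.

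- Start at the first epoch $r_0$ with $100t_r\ge\log K+2b_r$.
- With $M=100t$, use only the moments $p\le M$ in $\Lambda$. Replace $H_p(X_i^{(3)})$ by the average of all products of $p$ distinct rescaled third-block observations $\sqrt t(X-y)$ of system $i$.

**Theorem 3.** *Under Assumptions 2 and 3, with probability at least $1-\alpha$, the modified procedure selects $i^\star$ and uses*
$$N\le C\sum_{j\ne i^\star}g(\tau_j)+CK\log(K/\alpha)$$
*observations.*

The additional term does not grow as the gaps shrink. Theorem 1 still applies at unit-variance normal configurations, because a procedure valid under Assumption 3 is valid under Assumption 1.

**Proof.** The bounds (3) and the tail bound used for Step 2 of the algorithm hold under Assumption 3. The events of being unlucky remain independent. By auxiliary randomization, they can be enlarged to have the common probability $\sum_re^{-50b_r}$. It remains to recheck (6) and (11), with $\Xi$ restricted to $p\le M$.

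The new estimator is unbiased for $x_i^p$. The rescaled observations have variance at most $t$. Expanding in products of centered observations bounds the estimator's second moment by
$$\sum_q\binom pq^2x_i^{2(p-q)}\,t^q\Big/\binom Mq\ \le\ \sum_q\binom pq^2x_i^{2(p-q)}\,q!\,(e/100)^q .$$
The derivation of (6) therefore holds with $4e/100$ in place of $4/100$.

For (11), use $|x|^p\le\sqrt{p!/8^p}\,e^{4x^2}$. Under (8), every admissible $\nu$ satisfies
$$\sum_{p>M}\frac{2^p}{p!}\,m_p(\pi-\nu)^2\le\tfrac43n^24^{-M}\le ne^{-2b},$$
because $n\le K$ and $M\ge\log K+2b$. Step 3 of Proposition 3 now gives
$$\Gamma^2\le e\big((\Lambda+\Xi)^2+ne^{-2b}\big)\le14ne^{-2b}.$$

The proof of Theorem 2 applies with $\max(r_j,r_0)$ in place of $r_j$, and $2^{r_0}\le C\log(K/\alpha)$. □

## 5. Evaluations for Specific Configurations

We now compute $T_j$ in three settings. The first is the evenly spaced configuration used in the larger experiments of Wang et al. (2023). Write $\log_+x=\max(\log x,0)$.

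**Theorem 4.** *Let the best system be unique, and let $\Delta>0$.*

*(a) If the means are evenly spaced, then $T_j\asymp\log(1/\alpha)/\Delta_j^2$ for every $j\ne i^\star$.*

*(b) Suppose that $h\ge1$ systems have means in $[\Delta,2\Delta]$ and all others have mean $0$. For every system with mean $0$,*
$$T_j\asymp\frac{\log(1/\alpha)+\log_+(K/h^2)}{\Delta^2}.$$

*(c) In (b), let $h=\lceil K^{0.6}\rceil$ with $K$ sufficiently large. One can lower $o(K)$ of the zero means to values in $[-\Delta,0)$ so that every system still at $0$ has $T_j\asymp\log(K/\alpha)/\Delta^2$.*

**Proof.** (a) Let $y<\mu^\star-1/\sqrt t$ be plausible at time $t$. Let $l$ be the number of systems within $1/\sqrt t$ of $\mu^\star$. All of them lie in $J$.

By (1), at least half of $J$ lies within $1.5/\sqrt t$ of $m$. Even spacing then gives $|J|\le6l$. By (1) again, one of the $l$ top systems has $t(\mu_i-m)^2\le\log12$. Hence $\mu^\star\le m+3/\sqrt t\le y+5/\sqrt t$, by (2).

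It follows that $v(t)\ge\mu^\star-5/\sqrt t$ and $T_j\le(z+5)^2/\Delta_j^2$. Proposition 1 gives the reverse bound.

(b) Put $\zeta=\Delta\sqrt t$. If $e^{4\zeta^2}\le K/h^2$, take $J=[K]$, $m=0$, and $\nu=\mathsf e_0$. Then
$$\int e^{x^2}dG\le1+\frac hKe^{4\zeta^2}\le2,\qquad K\|G-\nu\|_1^2\le\frac{h^2}Ke^{4\zeta^2}\le1 .$$
So $v(t)\le0$ and $T_j\ge t$. Together with Proposition 1, this proves the lower bound.

For the upper bound, let $t<T_j$ with $\zeta\ge5z$. Some level $y<z/\sqrt t$ is plausible, so $J$ contains all $h$ top systems. By (2), $\sqrt t\,m\le z+2$. By (1), some member of $J$ is within $1/\sqrt t$ of $m$. That member must have mean $0$, so $|\sqrt t\,m|\le1$.

Translate $G$ and $\nu$ by $\sqrt t\,m$, so that $\nu$ is supported below $z$. Lemma 1 gives $\|G-\nu\|_{1/2}\le\sqrt{e/|J|}$, and hence $|m_p(G-\nu)|\le\sqrt{e/|J|}\,(2p)^{p/2}$.

Take $k=\lfloor\zeta^2/20\rfloor\ge1$, so that $4k+2\le\zeta^2/e$. The polynomial $x^{2k}(x-z)$ vanishes at $0$ and is nonpositive on the support of $\nu$. Therefore
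$$\frac{0.8\,h\,\zeta^{2k+1}}{|J|}\le\int x^{2k}(x-z)\,d(G-\nu)\le\frac{1.4\,\zeta^{2k+1}e^{-k}}{\sqrt{|J|}} .$$
Thus $e^k\le2\sqrt K/h$, which gives $\zeta^2\le C(1+\log_+(K/h^2))$.

(c) Let $k=\lfloor0.1\log K\rfloor$ and $u_i=-i\Delta/k$ for $0\le i\le k$. Move $\lceil K^{0.9}\rceil$ systems to each of $u_1,\dots,u_k$. For $x\in[\Delta,2\Delta]$, the Lagrange basis polynomials for these nodes satisfy
$$|L_i(x)|\le\frac{(3k)^k}{i!\,(k-i)!}\le(6e)^k\le K^{0.28}.$$

In the empirical law of the means, replace each top atom $\mathsf e_x$ by $\sum_iL_i(x)\mathsf e_{u_i}$. For large $K$ we have $hK^{0.28}\le K^{0.9}$. The result is therefore a probability measure on $[-\Delta,0]$ with the same first $k$ moments. Rescale it by $\sqrt t$ to obtain $\nu$.

Take $J=[K]$ and $m=0$, and choose $t$ so that $\zeta^2=e^{-21}k/4$. Then
$$K\|G-\nu\|_1^2\le4K\sum_{p>k}\frac{(4\zeta^2)^p}{p!}\le4K\sum_{p>k}e^{-20p}\le\frac8K\le1 .$$
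At most a fraction $K^{-0.05}$ of the means are nonzero, and $e^{4\zeta^2}\le K^{0.05}$. So the first condition in (1) also holds. Hence $v(t)\le0$, and $T_j$ is at least a constant multiple of $\log K/\Delta^2$. Proposition 1 supplies the remaining bounds. □

Two consequences bear on the goals of Wang et al. (2023). Let $\Delta\le1$ in both.

First, in the slippage configuration $(\Delta,0,\dots,0)$ with $\delta\le\Delta$,
$$\mathcal C\asymp K\min\Big\{\frac{\log(K/\alpha)}{\Delta^2},\ \frac{\log(1/\alpha)}{\delta^2}\Big\}.$$
Without an indifference zone, every valid elimination procedure pays the Bonferroni rate here, whatever its test statistic or threshold. An indifference zone removes the $\log K$ term when $\delta$ is comparable to $\Delta$. It changes nothing beyond constants when $\delta^2\le\Delta^2\log(1/\alpha)/\log(K/\alpha)$.

Second, let $\delta=0$ and take one mean equal to $2\Delta$, about $K^{0.6}$ means equal to $\Delta$, and the rest equal to $0$. Then $\mathcal C\asymp K\log(1/\alpha)/\Delta^2$. For fixed $\alpha$, the data prove that better systems exist long before those systems can be picked out. The perturbation in (c) raises $\mathcal C$ to order $K\log(K/\alpha)/\Delta^2$, although it only enlarges gaps, and by at most one half.

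## 6. Conclusion

For independent normal systems with a common known variance and $\alpha\le0.1$, the visible maximum determines the cost of sequential elimination, up to an absolute constant and an iterated-logarithm factor. It identifies the configurations in which the Bonferroni term can be avoided and measures the value of an indifference zone.

The constants were chosen to keep the proofs short, and Algorithm 1 is not tuned for practice. Its sample-size bound holds with probability $1-\alpha$, and we do not bound its expected cost after an erroneous elimination. Open directions include (1) sharp constants, (2) matching lower bounds for unequal variances, and (3) common random numbers, under which the independence used in (6) fails.
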